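\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Ai}{\operatorname{Ai}}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Noise Threshold for Inference on Gumbel-Type Tail Quantiles of Individual Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far into the tail of the distribution of individual effects a short panel permits inference. Let $k$ be the expected number of individuals beyond the target quantile. Let $\lambda$ be the standard error of an individual mean divided by the local scale of the tail. Fixed-$k$ methods require the noise to be negligible; we study $\lambda\to\infty$. We assume a smooth Gumbel-type tail. The errors are independent of the effects, have a known law, and are either normal or have exponential moments and are averaged over enough periods. If the tail is close to exponential over the range reached by the noise, the threshold is $\log k=\lambda^2/3$. Above it, an interval that is valid in finite samples for every distribution of the effects has length of the order of the tail scale. Below it, every such interval based on the individual means is longer by a factor of order at least $\lambda^2$. For normal-type tails, normal errors and a fixed number of periods, we find the threshold as well. The $1-n^{-\beta}$ quantile admits valid intervals of length $O_p((\log n)^{-1/2})$ if $\beta<\tanh\theta/\theta$, and requires length of order at least $(\log n)^{1/2}$ if $\beta>\tanh\theta/\theta$, where $1/\cosh\theta$ is the reliability ratio of the tail.

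\medskip\noindent\textbf{Keywords:} confidence interval, deconvolution, extreme value theory, panel data, random coefficient
\end{abstract}

\section{Introduction}

Many questions about unobserved heterogeneity concern its tails: the most productive firms, the weakest schools, the largest responses to a policy. A panel supplies only a noisy estimate for each individual, and the largest estimates tend to belong to those with the luckiest errors. This article asks which tail quantiles of the true effects can be learned from $n$ individuals observed for $T$ periods.

Sasaki and Wang (2022, Corollary 1) apply the fixed-$k$ interval of M\"uller and Wang (2017) to individual least squares estimates. Their proof needs the largest estimation error to be small relative to the scale of the tail. In their simulations with normal coefficients and $T=10$, nominal 95\% intervals cover between 85\% and 92\% of the time. Morozov (2023) gives sharp conditions for the largest estimate to behave like the largest effect, allowing any dependence between effects and errors. Both papers describe when the noise can be ignored. Neither determines what can be learned when it cannot.

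We answer this question for smooth tails in the Gumbel domain of attraction, with errors that are independent of the effects. Let the target be the $1-p$ quantile and put $k=np$. Let $a$ be the reciprocal hazard rate at the target. This is the order of the length of a fixed-$k$ interval computed from the true effects. Let $\sigma$ be the standard error of an individual mean, and suppose that $\lambda=\sigma/a\to\infty$. The errors may be normal, or have any law with an exponential moment if $\lambda^2=o(T)$. There are three findings.

First, for tails that are close to exponential over the range reached by the noise, the threshold is
\begin{equation}\label{third}
\log k=\lambda^2/3 .
\end{equation}
If $\log k/\lambda^2$ stays above $1/3$, an interval that is valid for every distribution of the effects has length $O_p(a)$. It needs no choice of bandwidth or tail fraction. If the ratio stays below $1/3$, every valid interval based on the individual means has length of order at least $\lambda^2a$. With normal errors this covers all procedures based on the panel. The constant is the same for all the tail shapes and error laws in this range.

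Second, for normal-type tails, normal errors and fixed $T$, the curvature of the log density matters, and we obtain the constant exactly. If the tail has variance parameter $\tau^2$, the threshold is
\begin{equation}\label{beta}
p=n^{-\beta^*},\qquad \beta^*=\frac{\tanh\theta}{\theta},\qquad \cosh\theta=1+\frac{\sigma^2}{\tau^2}.
\end{equation}
For example, $\beta^*\approx0.94$, $0.66$ and $0.43$ when $\sigma^2/\tau^2=0.1$, $1$ and $4$.

Third, a bound on the curvature of the log density does not move the threshold. For a suitable bound, the attainable length is $o_p(a)$ above the threshold and of larger order than $a$ below it.

Other related work falls into two groups. The first treats fixed quantiles and distribution functions. It includes the deconvolution rates of Fan (1991), Hall and Lahiri (2008), Dattner, Goldenshluger and Juditsky (2011) and Dattner, Rei{\ss} and Trabs (2016), and the large-$T$ corrections of Jochmans and Weidner (2024). With normal noise of fixed variance, the nonparametric rates are logarithmic in absolute error, and so say nothing about probabilities of order $n^{-\beta}$. The second group treats tails under additional structure, such as a finite endpoint (Goldenshluger and Tsybakov, 2004) or a generalized Pareto model (Yue et al., 2026). The detection boundaries of Ingster (1997) and Donoho and Jin (2004) are similar in spirit to ours, but they take the bulk of the distribution as known. To our knowledge, (\ref{third}) and (\ref{beta}) are new.

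Several of our tools are borrowed. The interval inverts a confidence band for the observed distribution, which Ignatiadis and Wager (2022) call $F$-localization. The band narrows in the tails, like that of Berk and Jones (1979). Hermite expansions and moment matching are standard in lower bounds for normal mixtures (Wu and Yang, 2020; Ma, Wu and Yang, 2024). Using squared polynomials as test functions goes back to Chebyshev, Markov and Stieltjes, and our last smoothing step is that of the Wiener--Ikehara theorem. The new ingredient is a pair of constructions with the same exponent: a nonnegative test function, built from a squared Airy or Hermite function, and an undetectable perturbation of the tail.

Section \ref{main} states the results, including an extension to an unknown error law. Section \ref{concl} concludes. The appendix contains the proofs.

\textbf{Notation} Write $\phi_\delta$ for the $N(0,\delta)$ density, $\phi=\phi_1$, and $*$ for convolution. Put $Q_F(1-p)=\inf\{x:1-F(x)\le p\}$ and $\langle y\rangle=\min\{y,1-y\}$. Let $\mathcal S(B)$ be the set of distributions with a positive, twice differentiable density $f$ such that $|(\log f)''|\le B$. Constants $C$ may change from line to line. Limits are as $n\to\infty$, and $T$ may depend on $n$.

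\section{Main result}\label{main}

Consider the model
\[
Y_{it}=\alpha_i+e_{it},\qquad i\le n,\ t\le T .
\]
The effects $\alpha_i$ are i.i.d.\ with distribution $F$. The errors are i.i.d., independent of the effects, with mean zero and variance $s^2>0$. Their law is known until Section \ref{ext}. The individual means are
\[
Z_i=\alpha_i+\sigma_n\varepsilon_i,\qquad \sigma_n=s/\sqrt T,
\]
where $\varepsilon_i$ has unit variance. The target is $x_n=Q_F(1-p_n)$ with $p_n\to0$. For the asymptotic results, $F$ has a density $f$ that is positive and has a negative derivative at $x_n$. Put
\[
k_n=np_n,\qquad a_n=-f(x_n)/f'(x_n),\qquad \lambda_n=\sigma_n/a_n .
\]

\subsection{Overview}

\subsubsection{Step 1: a band for the distribution of the means}

Let $\hat G$ be the empirical distribution function of the $Z_i$, and let $\ell(y)=(1+y)^{1/2}\log(e+y)$. Let $\hat H$ be the empirical distribution function of $n$ independent uniform variables. Define $\mathrm{cv}$ as the $1-\gamma$ quantile of
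\[
\mathcal K_n=\sup_{0\le y\le1}\frac{n|\hat H(y)-y|}{\ell(n\langle\hat H(y)\rangle)} .
\]
This critical value depends only on $n$ and $\gamma$, and can be simulated.

\subsubsection{Step 2: inversion of the band}

For a candidate distribution $\tilde F$ of the effects, let $\tilde G$ be the implied distribution function of $Z_i$. Put
\[
\mathcal C=\big\{\tilde F:\ n|\hat G(z)-\tilde G(z)|\le \mathrm{cv}\cdot\ell(n\langle\hat G(z)\rangle)\text{ for all }z\big\}.
\]
These constraints are linear in $\tilde F$. Let $I(p)$ be the smallest interval that contains $Q_{\tilde F}(1-p)$ for all $\tilde F\in\mathcal C$. Define $I_B(p)$ in the same way from $\mathcal C\cap\mathcal S(B)$.

\subsubsection{A heuristic for the constant}

Suppose that the tail is exponential and the noise normal, and measure distance $v$ from $x_n$ in units of $a_n$. Individuals near $x_n$ are typical only of estimates near $v=\lambda^2$, where the sample has about $ke^{-\lambda^2/2}$ points. This suggests the constant $1/2$. Adding $k$ individuals at $x_n$ produces a $\chi^2$ distance of about $ke^{-\lambda^2/4}$. This suggests $1/4$.

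Both guesses are wrong. Multiplying the density by $1+g(v)$ produces the $\chi^2$ distance
\[
ke^{-\lambda^2/2}\big(g,\ e^{\lambda^2\partial^2/2}e^{-v}e^{\lambda^2\partial^2/2}g\big)_{L^2}
=ke^{-\lambda^2/3}\big(g,\ e^{\lambda^2\partial^2-v}g\big)_{L^2} .
\]
The eigenfunctions of $\lambda^2\partial^2-v$ are Airy functions, and the one whose oscillations end at $v=0$ has eigenvalue zero. This points to $1/3$. The proofs do not rely on this calculation.

\subsection{Conditions and main theoretical results}

\begin{description}
\item[Condition 1.1] Let $M_n(t)=\EE e^{t\varepsilon_i}$. For every $C$, $M_n$ eventually exists on the complex disk $|t|\le C\lambda_n$, and $\log|M_n(t)|=\Real(t^2)/2+o(\lambda_n^2)$ uniformly there.
\end{description}

This holds for normal errors and any $T$. It also holds if $\EE e^{|e_{it}|/C}<\infty$ for some $C$ and $\lambda_n^2=o(T)$, because then $\log M_n(t)=t^2/2+O(|t|^3/\sqrt T)$.

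\begin{description}
\item[Condition 1.2] $\lambda_n\to\infty$, $p_n\sim a_nf(x_n)$, and $f(x_n+a_nv)/f(x_n)\to e^{-v}$ locally uniformly in $v$.
\end{description}

The last two requirements are the density form of the Gumbel domain of attraction (de Haan and Ferreira, 2006, Chapter 1). The next two conditions describe the density on the larger scale of the noise. For a constant $\rho\ge0$, define $r_n$ by
\[
f(x_n+\sigma_nu)=f(x_n)\exp\{-\lambda_nu-\rho u^2/2+r_n(u)\}.
\]

\begin{description}
\item[Condition 1.3] $r_n(u)\le o(1)\min\{u^2,\ \lambda_n|u|+\rho u^2\}$ uniformly in $u\in\mathbb R$.
\item[Condition 1.4] For every $C$, $r_n(u)\ge-o(1)u^2$ uniformly in $|u|\le C\lambda_n$.
\end{description}

Condition 1.3 is used only for the upper bound. It holds with $\rho=0$ for every log-concave density. Condition 1.4 is used only for the lower bound. Conditions 1.2--1.4 all hold in the following examples, as shown in Appendix \ref{prim}.

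\begin{description}
\item[Example 1 (Normal-type tails, fixed $T$)] The density is positive and twice continuously differentiable, and $(\log f)''(x)\to-1/\tau^2$ as $|x|\to\infty$. Every finite mixture of normal densities qualifies, with $\tau^2$ the largest component variance. Here $\rho=\sigma^2/\tau^2$ and $\lambda_n^2\sim2\rho\log(1/p_n)$.
\item[Example 2 (Normal-type tails, growing $T$)] Take the same $f$, with $T\to\infty$ and $T=o(\log(1/p_n))$. Here $\rho=0$ and $\lambda_n^2\sim2s^2\log(1/p_n)/(\tau^2T)$.
\item[Example 3 (Weibull tails)] Let $1-F(x)=\exp(-x^b)$ with $b>1$. Here $\lambda_n^2\sim b^2s^2\{\log(1/p_n)\}^{2-2/b}/T$. The conditions hold with $\rho=0$ if $\lambda_n\to\infty$ and $\lambda_n^2=o(\log(1/p_n))$. For $b<2$ this includes every fixed $T$.
\end{description}

The threshold constant is
\[
c(0)=\frac13,\qquad c(\rho)=\frac{\theta\coth\theta-1}{2\rho}\quad\text{for }\rho>0,\ \text{where }\cosh\theta=1+\rho .
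\]
The function $c$ is positive and continuous on $[0,\infty)$.

\begin{theorem}\label{upper}
\textup{(a)} For every $F$, $n$ and $T$,
\[
\PP\big(Q_F(1-p)\in I(p)\text{ for all }p\in(0,1)\big)\ge1-\gamma .
\]
The same holds for $I_B$ if $F\in\mathcal S(B)$.

\textup{(b)} Suppose that Conditions 1.1--1.3 hold and $\liminf\lambda_n^{-2}\log k_n>c(\rho)$. Then $\sup_{q\in I(p_n)}|q-x_n|=O_p(a_n)$.

\textup{(c)} If in addition $B_na_n^2\to0$, then $\sup_{q\in I_{B_n}(p_n)}|q-x_n|=o_p(a_n)$.
\end{theorem}

A supremum over the empty set is zero. Call a sequence of distributions $F_n$ \emph{indistinguishable} from $F$ if the total variation distance between the laws of $(Z_1,\dots,Z_n)$ under $F_n$ and under $F$ tends to zero.

\begin{theorem}\label{lower}
Suppose that Conditions 1.1, 1.2 and 1.4 hold and $\limsup\lambda_n^{-2}\log k_n<c(\rho)$.

\textup{(a)} For every $v\in\mathbb R$ there is a sequence $F_n$, indistinguishable from $F$, with
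\[
Q_{F_n}(1-p_n)=x_n+(v+o(1))a_n .
\]
If $F\in\mathcal S(B)$ for some $B$, one can take $F_n\in\mathcal S(C/\sigma_n^2)$ for a constant $C$.

\textup{(b)} There are $\delta>0$ and a sequence $F_n$, indistinguishable from $F$, with $Q_{F_n}(1-p_n)\ge x_n+\delta\lambda_n^2a_n$ for large $n$.
\end{theorem}

With normal errors the means are sufficient, so Theorem \ref{lower} then applies to the whole panel.

\begin{corollary}\label{len}
Under the assumptions of Theorem \ref{lower}, let $I_n$ be any interval computed from $Z_1,\dots,Z_n$. Suppose that it covers the $1-p_n$ quantile with probability at least $1-\gamma-o(1)$, uniformly over a class $\mathcal A_n$ of distributions of the effects.

\textup{(a)} If $\mathcal A_n$ contains all distributions, then for some $\delta>0$,
\[
\liminf\PP_F\big(\mathrm{lgth}(I_n)\ge\delta\lambda_n^2a_n\big)\ge1-2\gamma .
\]

\textup{(b)} If $F\in\mathcal S(B)$ and $\mathcal A_n=\mathcal S(B_n)$ with $B_n\sigma_n^2\to\infty$, then for every $M$,
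\[
\liminf\PP_F\big(\mathrm{lgth}(I_n)\ge Ma_n\big)\ge1-2\gamma .
\]
\end{corollary}

Since $\lambda_n\to\infty$, one can have both $B_n\sigma_n^2\to\infty$ and $B_na_n^2\to0$. Theorem \ref{upper}(c) and Corollary \ref{len}(b) then concern the same smooth class. The threshold is therefore not an artifact of allowing irregular distributions.

\begin{corollary}\label{fixed}
Consider Example 1 with normal errors. Let $p_n=n^{-\beta}$ with $\beta>0$, and define $\beta^*$ by \textup{(\ref{beta})}. If $\beta<\beta^*$, then $I(p_n)$ has length $O_p((\log n)^{-1/2})$. If $\beta>\beta^*$, there is $\delta>0$ such that every interval with coverage $1-\gamma$ for all distributions has length at least $\delta(\log n)^{1/2}$ with probability at least $1-2\gamma-o(1)$.
\end{corollary}

We close with two implications for panel length. First, under the conditions with $\rho=0$, the threshold can be written as
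\[
T=\frac{s^2}{3a_n^2\log k_n}.
\]
The noise is negligible only when $T$ is much larger than $s^2/a_n^2$. Correcting for it thus saves a factor of $3\log k_n$, and no more.

Second, the extremal level $p_n=h/n$ of Sasaki and Wang (2022) lies below the threshold whenever $\lambda_n\to\infty$. For normal effects and errors, no valid procedure therefore attains fixed-$k$ precision when $T=o(\log n)$. When $T/\log n\to\infty$, the means are normal and their $1-h/n$ quantile is $x_n+o(a_n)$, so the uncorrected fixed-$k$ interval is asymptotically valid at $F$. The critical order in this model is $T\asymp\log n$.

\subsection{Extension to an unknown error law and to random slopes}\label{ext}

Suppose that $T\ge3$ and that the error law is known only to lie in
\[
\mathcal P=\{\pi:\ \EE_\pi e_{it}=0,\ \EE_\pi\exp(|e_{it}|/C_*)\le2\}
\]
for a given $C_*$. As in Kotlarski (1967), repeated measurements carry information on this law. The contrast $Y_{i1}-(Y_{i2}+Y_{i3})/2$ does not involve $\alpha_i$. Retain $\pi\in\mathcal P$ if the distribution function it implies for the contrast is uniformly within $\{\log(2/\gamma')/(2n)\}^{1/2}$ of the empirical one. Let $\hat I(p)$ be the smallest interval containing the intervals $I(p)$ for all retained $\pi$. Define $\hat I_B(p)$ likewise.

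\begin{corollary}\label{unknown}
Theorem \ref{upper}\textup{(a)} holds for $\hat I$ and $\hat I_B$ with $\gamma+\gamma'$ in place of $\gamma$. If $\lambda_n^2=o(\min\{T,\log n\})$, then Theorem \ref{upper}\textup{(b)} and \textup{(c)} hold for them as well.
\end{corollary}

In this range, ignorance of the error law does not change the threshold.

Next consider $Y_{it}=\alpha_i+X_{it}^\intercal\beta_i+e_{it}$, with individuals i.i.d.\ and with normal errors of known variance that are independent of the regressors and coefficients. Suppose that the least squares estimate of one slope has conditional variance $\sigma_{in}^2\le\sigma_n^2$ for a known bound $\sigma_n$. Add independent $N(0,\sigma_n^2-\sigma_{in}^2)$ noise to it. The result is the slope plus independent $N(0,\sigma_n^2)$ noise, which is all that the proof of Theorem \ref{upper} uses. That theorem therefore applies, whatever the dependence between coefficients and regressors. We do not claim optimality when the variances differ.

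\section{Concluding remarks}\label{concl}

For the Gumbel-type tails and independent errors studied here, inference on a tail quantile of individual effects has a sharp threshold, $\log k=c(\rho)\lambda^2$. Above it, one distribution-free interval has length of the order of the tail scale, even though the noise is much larger than that scale. Below it, the individual means cannot distinguish quantiles that are arbitrarily many tail scales apart.

The results are asymptotic, and we have not studied numerical performance. We do not treat the boundary $\log k\sim c(\rho)\lambda^2$, bounded $\lambda$, or the other domains of attraction. For log-concave tails lighter than normal, with normal errors and fixed $T$, we show only that the constant $1/3$ is sufficient. Finally, the lower bound concerns nonparametric classes. A parametric model for the tail may allow extrapolation past the threshold.

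\appendix
\section{Appendix}

\subsection{Proofs}

We drop the subscript $n$ where possible and work with $U=(\alpha_i-x_n)/\sigma$. Let $f_U$ be its density, $S$ its survival function and $P$ the law of the noise. Let $G$ be the distribution function of $U+\varepsilon$. Tildes refer to a candidate distribution. Condition 1.2 gives $f_0:=f_U(0)\sim\lambda p$. Terms written $o(\lambda^2)$ may depend on constants that have been fixed. Put
\[
\Gamma(z)=\frac{\rho z^2+2\lambda z-\lambda^2}{2(1+\rho)} .
\]

We use classical facts about the orthonormal Hermite functions $h_j$ (Szeg\H{o}, 1975, Chapter 5; Indritz, 1961). They satisfy $h_j''=(x^2-2j-1)h_j$, $\int x^2h_j^2=j+1/2$ and $|h_j|\le\pi^{-1/4}$. Mehler's formula, for $|t|<1$, and the generating function, for $x_0>0$, read
\begin{align}
\sum_jt^jh_j(x)h_j(y)&=\frac1{\sqrt{\pi(1-t^2)}}\exp\Big\{-\frac{(1+t^2)(x^2+y^2)-4txy}{2(1-t^2)}\Big\},\label{mehler}\\
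e^{-(x-x_0)^2/2}&=\pi^{1/4}\sum_j\Big(\frac{e^{-\Lambda}\Lambda^j}{j!}\Big)^{1/2}h_j(x),\qquad\Lambda=x_0^2/2 .\label{coh}
\end{align}
The Airy function satisfies $\Ai''=x\Ai$ and, for $\Real w>0$ (Okounkov, 2002),
\begin{equation}\label{airy}
\int e^{wx}\Ai(x)^2\,dx=(4\pi w)^{-1/2}e^{w^3/12}.
\end{equation}

\begin{lemma}\label{band}
For each $\gamma'>0$ there is $C$ such that, for all $n$, with probability at least $1-\gamma'$ every $\tilde F\in\mathcal C$ satisfies
\begin{equation}\label{close}
n|\tilde G(z)-G(z)|\le C\ell(n\langle G(z)\rangle)\quad\text{for all }z .
\end{equation}
\end{lemma}

\paragraph{Proof of Lemma \ref{band}}
For $y\le1/2$, $n(\hat H(y)-y)/(1-y)$ is a martingale with variance at most $2ny$. By Kolmogorov's inequality, the probability that $n|\hat H(y)-y|>x2^{j/2}(j+1)$ for some $y\le\min\{2^j/n,1/2\}$ is at most $2x^{-2}(j+1)^{-2}$. Summing over $j\ge0$ and using symmetry shows that $\sup_yn|\hat H(y)-y|/\ell(n\langle y\rangle)$ is tight.

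Suppose that this supremum is at most $x$. Since $\ell$ is sublinear, $1+n\langle\hat H(y)\rangle$ and $1+n\langle y\rangle$ are then within a factor that depends only on $x$. Hence $\mathcal K_n$ is tight and $\mathrm{cv}$ is bounded. We may write $\hat G=\hat H\circ G$, and the triangle inequality gives (\ref{close}). $\blacksquare$

\bigskip
The next lemma converts one noise law into another, at the price of a little extra normal noise.

\begin{lemma}\label{kernel}
Let $\lambda\to\infty$ and fix $s_0>0$. Let $P_1,P_2$ be laws whose moment generating functions satisfy $\log|M_j(t)|=s_0\Real(t^2)/2+o(\lambda^2)$, uniformly on every disk $|t|\le C'\lambda$. For any fixed $\delta,C>0$ there is a real function $L$ such that, for large $n$ and all $x$,
\[
|L(x)|\le e^{o(\lambda^2)}\phi_\delta(x),\qquad|L*P_1(x)-\phi_\delta*P_2(x)|\le e^{-C\lambda^2-3\lambda|x|}.
\]
The same $L$ works with $\tilde P_1$ in place of $P_1$ if, for every $C'$, $\tilde M_1/M_1=1+O(e^{-C'\lambda^2})$ on $|t|\le C'\lambda$.
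\end{lemma}

\paragraph{Proof of Lemma \ref{kernel}}
Let $R$ be a large fixed multiple of $\lambda$, and put
\[
L_0(x)=\frac1{2\pi i}\int_{-iR}^{iR}e^{-tx+\delta t^2/2}\frac{M_2(t)}{M_1(t)}\,dt .
\]
Convolving with $P_1$ cancels the denominator. By Fourier inversion, $L_0*P_1-\phi_\delta*P_2=O(e^{-\delta R^2/2})$ uniformly. The same holds for $\tilde P_1$.

Let $t_x$ be the point of $[-R,R]$ nearest to $x/\delta$. Replace the path by the other three sides of the rectangle with corners $\pm iR$ and $t_x\pm iR$. On these sides $|e^{-tx+\delta t^2/2}|\le e^{-\delta t_x^2/2}$ and $|M_2/M_1|\le e^{o(\lambda^2)}$. Thus $|L_0(x)|\le e^{o(\lambda^2)-\delta t_x^2/2}$.

Take $L=L_0\mathbf 1[|x|\le\delta R]$. The first bound follows, and
\[
\sup_x|L*P_1-\phi_\delta*P_2|\le e^{-\delta R^2/2+o(\lambda^2)}.
\]
Since $\phi_\delta(x)\le\phi_\delta(0)e^{18\delta\lambda^2-6\lambda|x|}$, both convolutions are also bounded in absolute value by $\exp\{18(s_0+\delta)\lambda^2+o(\lambda^2)-6\lambda|x|\}$. Take the geometric mean of the two bounds, with $R/\lambda$ large. $\blacksquare$

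\bigskip
The next lemma supplies the test function.

\begin{lemma}\label{weight}
Fix $\rho\ge0$ and $c'>c(\rho)$. For every sufficiently small $\eta>0$ and all large $\lambda$ there is a function $H$ such that $K(u)=H(u)\exp\{\lambda u+(\rho-\eta)u^2/2\}$ has the following properties.

\textup{(i)} $0\le H\le1$, and $H(v/\lambda)\to1$ locally uniformly in $v$ as $\lambda\to\infty$.

\textup{(ii)} $K(u)\ge e^{\eta\lambda u}$ for $0\le u\le\lambda$.

\textup{(iii)} For each real $\omega$ with $|\omega|\le\eta\lambda$ there is a smooth $\psi$ with $\psi*\phi(u)=K(u)e^{i\omega u}$ and
\[
|\psi(z)|+|\psi'(z)|\le\min\big\{e^{c'\lambda^2},\ e^{c'\lambda^2/2+(1/2+\eta)\Gamma(z)},\ e^{C_1\lambda^2-z^2/C_1}\big\},
\]
where $C_1$ does not depend on $\lambda$ or $\omega$.
\end{lemma}

\paragraph{Proof of Lemma \ref{weight}}
\textbf{Step 1: construction and (i).} If $\rho=0$, put $J(u)=\Ai((\lambda/4)^{1/3}u)$. If $\rho>0$, put
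\[
J(u)=h_m\big(\sqrt{\kappa/2}\,(u+\lambda/\rho)\big),\qquad\kappa=\rho\coth\theta,\qquad m=\Big\lfloor\frac{\lambda^2\coth\theta}{4\rho}\Big\rfloor .
\]
In both cases, using $\sinh^2\theta=\rho(2+\rho)$ in the second,
\[
J''=qJ,\qquad q(u)=\frac{(1+\rho)^2}{4+2\rho}\Big(\lambda u+\frac{\rho u^2}2\Big)+d,
\]
with a constant $d=O(1)$.

Where $q$ is negative and increasing, $J^2-J'^2/q$ is nondecreasing. So the successive maxima of $|J|$ increase from left to right, starting from the center of symmetry if $\rho>0$. Hence $|J|$ has a global maximum at a point $u_*$ with $J>0$ on $[u_*,\infty)$. Since $q(u_*)\le0$, we have $u_*<1$. On $[-2,-1]$, $q\le-\lambda/C$, so $J$ has a zero there by Sturm's theorem. Thus $|u_*|\le2$. Also $J(u_*)^2\ge1/(C\lambda)$. This is clear if $\rho=0$, and otherwise follows from $\int x^2h_m^2=m+1/2$ and Chebyshev's inequality.

Define $H(u)=J(u+u_*)^2/J(u_*)^2$. We have $J'(u_*)=0$, and $|J''|\le C\lambda J(u_*)$ within distance one of $u_*$. So $H(v/\lambda)=1+O(v^2/\lambda)$ for bounded $v$, which proves (i).

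\medskip\noindent\textbf{Step 2: proof of (ii).} On $[u_*,\infty)$ the function $y=-J'/J$ satisfies $y'=y^2-q$. Fix $u_1\ge u_*$ and put $\bar q=\max\{q(u_1+1),0\}^{1/2}$. Suppose that $y(u_1)>\bar q+1$. Then $(y-\bar q)'\ge(y-\bar q)^2$ on $[u_1,u_1+1]$, so $y$ explodes in this interval. This contradicts $J>0$. Hence $y(u_1)\le\bar q+1$, and uniformly in $0\le v\le1$,
\[
(\log K)'(\lambda v)\ge\lambda\{E(v)-\eta-o(1)\},\qquad E(v)=1+\rho v-(1+\rho)\Big(\frac{2v+\rho v^2}{2+\rho}\Big)^{1/2}.
\]
The identity
\[
(1+\rho v)^2-(1+\rho)^2\,\frac{2v+\rho v^2}{2+\rho}=1-\frac{2v+\rho v^2}{2+\rho}
\]
shows that $E>0$ on $[0,1)$. So $v^{-1}\int_0^vE$ is bounded away from zero on $(0,1]$. As $K(0)=1$, (ii) follows for small $\eta$.

\medskip\noindent\textbf{Step 3: preparation for (iii).} For complex $A,B$ with $\Real A<1$, a Gaussian integral shows that
\[
\Psi_{A,B}(z)=(1-A)^{-1/2}\exp\Big\{\frac{z^2}2-\frac{(z-B)^2}{2(1-A)}\Big\}
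\quad\text{satisfies}\quad\Psi_{A,B}*\phi(u)=e^{-Au^2/2+Bu}.
\]
After a translation by $u_*$, and up to a constant factor of modulus $e^{O(\lambda)}$, the function $K(u)e^{i\omega u}$ is
\begin{equation}\label{target}
J(u)^2e^{\lambda u+\rho u^2/2}\cdot e^{-\eta u^2/2+\lambda\zeta u},\qquad|\operatorname{Im}\zeta|\le\eta,\quad\Real\zeta=O(1/\lambda).
\end{equation}
We write (\ref{target}) as an integral of Gaussian functions, and define $\psi$ by replacing each of them with its $\Psi$. The integrals converge absolutely, so Fubini's theorem gives the required convolution identity.

The bounds below have the form $\exp\{\lambda^2(c_1-v^2/C)\}$, where $v=z/\lambda+O(1)$ and $c_1$ is strictly smaller than required. They therefore absorb factors $\exp\{O(\lambda(1+|v|))\}$. Such factors account for the constant, for the translation (also in $\Gamma$), for $\Real\zeta$, and for differentiation in $z$. We omit them.

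\medskip\noindent\textbf{Step 4: proof of (iii) for $\rho=0$.} Inverting (\ref{airy}) gives, for any $t_0>0$,
\[
J(u)^2=\frac{C\lambda^{1/3}}i\int_{\Real t=t_0}t^{-1/2}e^{\lambda^2t^3/3-\lambda tu}\,dt .
\]
So we take
\[
\psi=\frac{C\lambda^{1/3}}i\int_{\Real t=t_0}t^{-1/2}e^{\lambda^2t^3/3}\,\Psi_{\eta,\lambda(1-t+\zeta)}\,dt .
\]
At $z=\lambda v$ and $t=t_0+iy$, the real part of the exponent, divided by $\lambda^2$, is
\[
\frac{t_0^3}3+\frac{v^2}2-\frac{(v-1+t_0)^2}{2(1-\eta)}+\Big[-t_0y^2+\frac{(y-\operatorname{Im}\zeta)^2}{2(1-\eta)}\Big].
\]
For $1/2+\eta\le t_0\le1$ and $\eta\le1/3$, the bracket is at most $-\eta y^2/8+O(\eta)$. By Cauchy's theorem, $\psi$ is the same for all these $t_0$.

At $t_0=1$ the other terms are at most $1/3-\eta v^2/2$. This gives the first and third bounds in (iii). Now take $t_0=1/2+\eta$ and subtract $(1/2+\eta)\Gamma(z)/\lambda^2=(1/2+\eta)(v-1/2)$. The other terms become at most
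\[
\frac1{24}-\frac18+\frac14+O(\eta)(1+|v|)-\frac{\eta v^2}2\ \le\ \frac16+O(\eta)-\frac{\eta v^2}4 .
\]
This gives the second bound.

\medskip\noindent\textbf{Step 5: proof of (iii) for $\rho>0$.} Put $x=u+\lambda/\rho$. By (\ref{mehler}) and Cauchy's formula,
\[
J(u)^2e^{\lambda u+\rho u^2/2}=\frac{e^{-\lambda^2/(2\rho)}}{2\pi i}\oint\frac{e^{-A_tx^2/2}}{\sqrt{\pi(1-t^2)}}\,\frac{dt}{t^{m+1}},\qquad A_t=\kappa\,\frac{1-t}{1+t}-\rho .
\]
The map $t\mapsto b_t=A_t/(1-A_t)$ is a M\"obius map with real coefficients. Direct substitution gives
\[
\begin{array}{c|cccc}
t&-e^{-\theta}&-e^{-2\theta}&e^{-2\theta}&e^{-\theta}\\\hline
A_t&1&1/(2+\rho)&0&-\rho/(2+\rho)\\
b_t&\infty&1/(1+\rho)&0&-\rho/(2+2\rho)
\end{array}
\]
Consequently $\Real A_t<1$ and $\Real b_t>-\rho/(2+2\rho)$ for $|t|<e^{-\theta}$, and $\Real b_t>0$ for $|t|<e^{-2\theta}$.

Fix $r<e^{-\theta}$. The last factor in (\ref{target}) equals $\exp(-\eta x^2/2+\lambda Bx+\lambda^2B')$ with $B,B'=O(\eta)$. For small $\eta$ we have $\Real A_t+\eta<1$ on $|t|\le r$. So $\psi$ is well defined, and is the same for all circles of radius at most $r$. Put $z+\lambda/\rho=\lambda v$. Uniformly in $|t|\le r$,
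\[
\lambda^{-2}\log|\Psi_{A_t+\eta,\lambda B}(\lambda v)|=-\tfrac12v^2\Real b_t+O(\eta)(1+v^2).
\]
Also $\Gamma(z)/\lambda^2=\rho v^2/(2+2\rho)-1/(2\rho)$. The circle of radius $r^2$ gives
\[
\lambda^{-2}\log|\psi(z)|\le\frac{\coth\theta\,\log(1/r)-1}{2\rho}-\frac{v^2}{C}+O(\eta)(1+v^2).
\]
The circle of radius $r$ gives
\[
\lambda^{-2}\{\log|\psi(z)|-(1/2+\eta)\Gamma(z)\}\le\frac{\coth\theta\,\log(1/r)-1}{4\rho}-\frac{v^2}{C}+O(\eta)(1+v^2).
\]
Here $C$ and the implied constants depend on $r$ but not on $\eta$. As $r\uparrow e^{-\theta}$, the leading terms tend to $c(\rho)$ and $c(\rho)/2$. Choose $r$ close to $e^{-\theta}$, and then $\eta$ small. $\blacksquare$

\paragraph{Proof of Theorem \ref{upper}}
Write $\hat G=\hat H\circ G$. If $\mathcal K_n\le\mathrm{cv}$, then $F\in\mathcal C$. This proves (a). For (b) and (c), Lemma \ref{band} allows us to consider an arbitrary nonrandom sequence $\tilde F$ that satisfies (\ref{close}) with a fixed constant.

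Take a small $\delta>0$ and use $\sigma/\sqrt{1-\delta}$ as the unit of measurement. This replaces $\lambda^2$ and $\rho$ by $\lambda^2/(1-\delta)$ and $\rho/(1-\delta)$, and gives the noise variance $1-\delta$. Conditions 1.2 and 1.3 are preserved. By continuity of $c$, so is the strict inequality. We keep the same symbols, and fix $c(\rho)<c'<c''$ with $\log k\ge c''\lambda^2$ for large $n$. Put $D=\tilde S-S$.

\medskip\noindent\textbf{Step 1: bounds on $D*\phi$.} Condition 1.3 gives
\begin{equation}\label{S}
S(u)\le Cp\exp\{-\lambda u+o(1)\lambda|u|\}.
\end{equation}
By Condition 1.1, $\PP(\varepsilon\ge-\lambda)\to1$. So (\ref{close}) gives
\[
\tilde S(u)\le2\{1-\tilde G(u-\lambda)\}\le C\{n^{-1}+\EE S(u-\lambda-\varepsilon)\}.
\]
Since $n^{-1}\le p$, there is a constant $C_0$ such that
\begin{equation}\label{crude}
S(u)+\tilde S(u)\le p\,e^{C_0\lambda^2+2\lambda|u|}\quad\text{for all }u .
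\end{equation}

Next, for every $C$, uniformly in $|z|\le C\lambda$,
\begin{equation}\label{chern}
\langle G*\phi_\delta(z)\rangle\le p\,e^{-\Gamma(z)+o(\lambda^2)}.
\end{equation}
For $\rho=0$ this follows from (\ref{S}) and Condition 1.1. For $\rho>0$, Condition 1.3 gives $\EE e^{tU}\le p\exp\{(t-\lambda)^2/(2\rho)+o(\lambda^2)\}$ for real $t=O(\lambda)$. Chernoff's bound with $t=(\lambda+\rho z)/(1+\rho)$ then gives (\ref{chern}). It bounds the upper tail if $t\ge0$ and the lower tail otherwise.

Apply Lemma \ref{kernel} with $P_1=P$ and $P_2=N(0,1-\delta)$. Since $D*P=G-\tilde G$,
\begin{equation}\label{split}
D*\phi=L*(G-\tilde G)+D*(\phi-L*P).
\end{equation}
Bound the last term by (\ref{crude}). For the first term use (\ref{close}), the inequality $\ell(y)\le C_\eta(1+y^{1/2+\eta})$, Jensen's inequality for the concave function $\langle y\rangle^{1/2+\eta}$, and (\ref{chern}). For every $C$ and every $\eta\in(0,1/2)$ we obtain, uniformly in $|z|\le C\lambda$,
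\begin{equation}\label{fine}
|D*\phi(z)|\le p\,e^{o(\lambda^2)}\big\{k^{-1}+k^{-1/2+\eta}e^{-(1/2+\eta)\Gamma(z)}\big\}+p\,e^{-C\lambda^2}.
\end{equation}
We have $\Gamma(\lambda)=\lambda^2/2$, and $S*\phi(\lambda)=o(p)$ by (\ref{S}). It follows that
\begin{equation}\label{far}
\tilde S(\lambda)\le2\tilde S*\phi(\lambda)=o(p).
\end{equation}

\medskip\noindent\textbf{Step 2: comparison of Fourier transforms.} Take $K$ from Lemma \ref{weight}, with $\eta$ so small that $(1/2-\eta)c''>c'/2$. For $|\omega|\le\eta\lambda$, integration by parts gives
\[
\int K(u)e^{i\omega u}\,d(\tilde F-F)(u)=\int\psi'(z)\,D*\phi(z)\,dz .
\]
For $C$ large, the region $|z|>C\lambda$ contributes at most $pe^{-\lambda^2}$, by (\ref{crude}) and the third bound in Lemma \ref{weight}(iii). By (\ref{fine}) and the other two bounds, the remaining region contributes at most
\[
p\,e^{o(\lambda^2)}\big\{e^{(c'-c'')\lambda^2}+e^{(c'/2-(1/2-\eta)c'')\lambda^2}+e^{(c'-C)\lambda^2}\big\}=o(p).
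\]

Let $\mu$ and $\tilde\mu$ be the images of $(\lambda/f_0)K\,dF$ and $(\lambda/f_0)K\,d\tilde F$ under $v=\lambda u$. They are finite because $K$ is bounded, and they are nonnegative. We have shown that their Fourier transforms differ by $o(1)$, uniformly on $[-\eta,\eta]$. The density of $\mu$ at $v=\lambda u$ is
\[
H(u)\exp\{-\eta u^2/2+r_n(u)\}.
\]
It is at most one by Condition 1.3. It tends to one for fixed $v$, by Condition 1.2 and Lemma \ref{weight}(i).

\medskip\noindent\textbf{Step 3: conclusion.} Let $\mathcal F(v)=(1-\cos\eta v)/(\pi\eta v^2)$. This is a probability density whose Fourier transform vanishes outside $[-\eta,\eta]$. Hence $\sup_v|\tilde\mu*\mathcal F-\mu*\mathcal F|\to0$. So $\tilde\mu*\mathcal F\le2$ everywhere, and $\tilde\mu*\mathcal F\to1$ pointwise.

The function $\mathcal F$ is bounded below on $[-1,1]$ and is $O(v^{-2})$. There are therefore positive constants $C_2$, $c_2$ and $M$ such that, for large $n$,
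\begin{equation}\label{local}
\sup_v\tilde\mu[v,v+1]\le C_2,\qquad\tilde\mu[v-M,v+M]\ge c_2\ \text{ for each fixed }v .
\end{equation}
In the variable $v$, $d\tilde F=(1+o(1))\,p\,d\tilde\mu/K(v/\lambda)$. By Lemma \ref{weight}(ii), (\ref{far}) and (\ref{local}),
\begin{equation}\label{tail}
\tilde S(t/\lambda)\le p\{Ce^{-\eta t}+o(1)\}\quad\text{for fixed }t\ge0 .
\end{equation}
Since $K(v/\lambda)\to e^v$ locally uniformly, (\ref{local}) also gives
\[
\tilde S(-t/\lambda)\ge p\{c_2e^{t-2M-1}-o(1)\}.
\]
For a large fixed $t$, therefore, $\tilde S(t/\lambda)<p<\tilde S(-t/\lambda)$. A distance $t/\lambda$ in $u$ is $ta_n$ in the original units. This proves (b).

For (c), the log density of $\tilde F$ has second derivative at most $B_na_n^2\to0$ in absolute value, in the variable $v$. So the density of $\tilde\mu$ is $\exp\{A_n+A_n'v+o(1)\}$ locally uniformly, for some numbers $A_n,A_n'$. Suppose that $|A_n'|$ stayed away from zero along a subsequence. Translating $[-M,M]$ by a large fixed amount would then contradict (\ref{local}). So $A_n'\to0$, and $A_n$ is bounded. Now $\tilde\mu*\mathcal F(0)\to1$ and the first part of (\ref{local}) force $A_n\to0$. With (\ref{tail}), this gives $\tilde S(t/\lambda)/p\to e^{-t}$ for every $t$, which proves (c). $\blacksquare$

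\paragraph{Proof of Theorem \ref{lower}}
Return to the unit $\sigma$. Fix $c_0<c(\rho)$ with $\log k\le c_0\lambda^2$ for large $n$. By continuity, choose $\rho_2>\rho$ and then $\delta>0$ such that
\[
\rho_1:=(1/\rho_2+\delta)^{-1}>\rho,\qquad c(\rho_2)>c_0+\delta/2 .
\]
In this proof, $\cosh\theta=1+\rho_2$ and $\kappa=\rho_2\coth\theta$. Put $w_1(u)=f_0\exp(-\lambda u-\rho_1u^2/2)$. By Condition 1.4, for any fixed $C$ and large $n$,
\begin{equation}\label{dom}
w_1(u)/f_U(u)\le e^{-(\rho_1-\rho)u^2/4}\le1\quad\text{for }|u|\le C\lambda+1 .
\end{equation}
Put $x=u+\lambda/\rho_1$ and $\bar w=\int w_1=p\exp\{\lambda^2/(2\rho_1)+o(\lambda^2)\}$. Then $w_1=w*\phi_\delta$, where $w=\bar w\,\phi_{1/\rho_2}(x)$.

\medskip\noindent\textbf{Step 1: the perturbation.} Consider the quadratic form
\[
\mathcal Q(g)=\int\frac{\{(gw)*\phi\}^2}{w*\phi}.
\]
A Gaussian integral shows that its kernel is a constant times
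\[
\bar w\exp\Big\{-\frac{1+\rho_2}{2(2+\rho_2)}\big[(1+\rho_2)(x^2+y^2)-2xy\big]\Big\}.
\]
Up to a constant factor, this is (\ref{mehler}) at $(\sqrt\kappa x,\sqrt\kappa y)$ with $t=e^{-\theta}$. Hence, for square summable $(g_j)$,
\[
g(x)=\sum_jg_jh_j(\sqrt\kappa x)\quad\Longrightarrow\quad\mathcal Q(g)=C\bar w\sum_je^{-\theta j}g_j^2 .
\]

Expand $g_0(x)=\exp\{-\kappa(x-\lambda/\rho_2)^2/2\}$ by (\ref{coh}), so that $\Lambda=\lambda^2\coth\theta/(2\rho_2)$. For a small $\eta>0$, obtain $g$ from $g_0$ by deleting the terms with $j<(1-\eta)\Lambda$. A Poisson variable with mean $\Lambda$ falls in this range with probability at most $e^{-\eta^2\Lambda/2}$. By the Cauchy--Schwarz inequality,
\[
\sup|g-g_0|\le(\Lambda+1)^{1/2}e^{-\eta^2\Lambda/4}.
\]
In particular $|g|\le2$. Moreover, for small $\eta$ and some $\delta_0>0$,
\begin{align}
n\mathcal Q(g)&\le Cn\bar we^{-\theta(1-\eta)\Lambda}\notag\\
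&\le\exp\big\{(c_0+\delta/2-c(\rho_2))\lambda^2+\eta\theta\Lambda+o(\lambda^2)\big\}\le e^{-\delta_0\lambda^2}.\label{Q}
\end{align}

Put $\nu=(gw)*\phi_\delta$. The ratio $\nu/w_1$ at $x$ is the mean of $g$ under the normal law with mean $x\rho_1/\rho_2$ and variance $\delta\rho_1/\rho_2$. At $u=0$, that law is centered at $\lambda/\rho_2$. Thus
\[
\nu(u)/w_1(u)=d_0\{e^{-d_1u^2/2}+\xi(u)\}
\]
for positive constants $d_0,d_1$. After decreasing $\delta_0$, the functions $\xi,\xi',\xi''$ are uniformly $O(e^{-\delta_0\lambda^2})$.

Let $0\le\chi\le1$ equal one on $|u|\le C\lambda$, vanish on $|u|\ge C\lambda+1$, and have two derivatives that are bounded uniformly in $n$. Define
\[
\tilde f=f_U+(N/d_0)\chi\nu,
\]
with $N=e^v-1$ for part (a) and $N=e^{\delta_0\lambda^2/4}$ for part (b). By (\ref{dom}), $\tilde f\ge(\min\{1,1+N\}-o(1))f_U\ge0$. Let $F_n$ be the distribution with density proportional to $\tilde f$.

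\medskip\noindent\textbf{Step 2: indistinguishability.} Call a function negligible if $n$ times its $L^1$ norm is at most $e^{-\delta_0\lambda^2+o(\lambda^2)}$. We have $n\bar w\le e^{O(\lambda^2)}$. So if $C$ is large in the definition of $\chi$, both $(1-\chi)w_1$ and $(1-\chi)\nu$ are negligible. If $C$ is large in Lemma \ref{kernel}, the convolutions of its error term with $w$ and with $gw$ are negligible too.

Apply Lemma \ref{kernel} with $P_1=N(0,1)$ and $P_2=P$. It gives
\[
(\chi\nu)*P=\Delta+R_1,\qquad\Delta=L*(gw)*\phi,
\]
with $R_1$ negligible. Put $W=w_1*\phi=\phi_\delta*w*\phi$. The bound on $L$ and the Cauchy--Schwarz inequality give
\[
|\Delta|\le e^{o(\lambda^2)}W,\qquad\int\Delta^2/W\le e^{o(\lambda^2)}\mathcal Q(g).
\]
Now apply the lemma with $P_1=P$ and $P_2=N(0,1)$, and use $\chi w_1\le f_U$. This gives
\[
W\le e^{o(\lambda^2)}f_U*P+R_2,
\]
with $R_2\ge0$ negligible.

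We use the inequality $(\sqrt{y+d}-\sqrt y)^2\le\min\{d^2/y,|d|\}$, with $y=f_U*P$ and $d=(N/d_0)(\Delta+R_1)$. Where $|\Delta|\le|R_1|$ or $W\le2R_2$, we have $|d|\le|N|e^{o(\lambda^2)}(|R_1|+R_2)$. Elsewhere, $d^2/y\le N^2e^{o(\lambda^2)}\Delta^2/W$. By (\ref{Q}),
\[
n\int\Big(\sqrt{\tilde f*P}-\sqrt{f_U*P}\Big)^2\le(1+N^2)e^{-\delta_0\lambda^2+o(\lambda^2)}\to0 .
\]
The triangle inequality in $L^2$ shows that $\int\tilde f\to1$, and that normalizing $\tilde f$ at most doubles this Hellinger distance. Squared Hellinger distance is subadditive over independent observations. So $F_n$ is indistinguishable from $F$.

\medskip\noindent\textbf{Step 3: the quantiles.} In case (a), $\tilde f/f_U$ is bounded, and at $u=t/\lambda$ it tends to $e^v$ locally uniformly in $t$. Condition 1.2 gives $S(t/\lambda)/p\to e^{-t}$. So the survival function of $F_n$ at $t/\lambda$ is $p(e^{v-t}+o(1))$. This gives the stated quantile.

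If $F\in\mathcal S(B)$, then $r_n''$ is bounded and $r_n'(0)=0$. By (\ref{dom}), $w_1/f_U$ has two bounded derivatives on the support of $\chi$. Hence $\log(\tilde f/f_U)$ has a bounded second derivative in $u$. This gives $F_n\in\mathcal S(C/\sigma^2)$.

In case (b), $N\xi\to0$ uniformly. So $\tilde f\ge Nw_1e^{-d_1u^2/2}$ where $\chi=1$. For a small fixed $\delta_2>0$, the integral of the right side over $[\delta_2\lambda,\delta_2\lambda+1]$ is of larger order than $p$. The quantile thus exceeds $\delta_2\lambda$ in the variable $u$, which is $x_n+\delta_2\lambda^2a_n$ in the original units. $\blacksquare$

\paragraph{Proof of Corollary \ref{len}}
If $F_n\in\mathcal A_n$ is indistinguishable from $F$, then under $F$ the interval contains $Q_{F_n}(1-p_n)$ with probability at least $1-\gamma-o(1)$. It contains $x_n$ with at least that probability as well. Use Theorem \ref{lower}(b) for the first claim, and Theorem \ref{lower}(a) with $v=M+1$ for the second. $\blacksquare$

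\paragraph{Proof of Corollary \ref{fixed}}
Here $\log k=(1-\beta)\log n$, $\lambda^2\sim2\rho\beta\log n$ and $a_n\asymp(\log n)^{-1/2}$. The inequality $(1-\beta)/(2\rho\beta)>c(\rho)$ is equivalent to $\beta\theta\coth\theta<1$. Apply Theorem \ref{upper}(b) and Corollary \ref{len}(a). $\blacksquare$

\paragraph{Proof of Corollary \ref{unknown}}
The true error law is retained with probability at least $1-\gamma'$ (Massart, 1990). This gives the coverage.

Uniformly over retained laws $\tilde\pi$, the distribution function of the contrast is within $O_p(n^{-1/2})$ of the true one. Both have uniformly exponential tails. Taking the geometric mean of these two bounds and integrating by parts, we find that their moment generating functions differ by $O_p(n^{-1/4})$ on a fixed complex disk $|t|\le t_1$. Take $t_1$ so small that all the moment generating functions involved are within $1/10$ of one there.

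Let $\Xi(t)=\sum_{j\ge2}\xi_jt^j$ be the difference between the cumulant generating functions of $\tilde\pi$ and of the true error law. Then, on the disk,
\[
\Xi(t)+2\Xi(-t/2)=\sum_{j\ge2}\{1+2(-1/2)^j\}\xi_jt^j=O_p(n^{-1/4}).
\]
Each factor in braces is at least $3/4$. By Cauchy's estimates, $|\Xi(t)|\le O_p(n^{-1/4})|t|^2$ for $|t|\le t_1/2$.

Let $\tilde P$ be the noise law implied by $\tilde\pi$, in the unit determined by the true $\sigma$. Since $\lambda^2=o(T)$, its moment generating function satisfies
\[
\tilde M(t)/M(t)=\exp\{T\,\Xi(t/(s\sqrt T))\}=1+O_p(n^{-1/4}\lambda^2)\quad\text{for }|t|\le C'\lambda .
\]
As $\lambda^2=o(\log n)$, the last sentence of Lemma \ref{kernel} applies.

The proof of Theorem \ref{upper} now goes through with $\tilde G=\tilde F*\tilde P$. Lemma \ref{band} is unchanged, and (\ref{crude}) holds because $\tilde P[-\lambda,\infty)\to1$. The last term of (\ref{split}) becomes $\tilde S*(\phi-L*\tilde P)-S*(\phi-L*P)$, which obeys the same bound. $\blacksquare$

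\subsection{Primitive conditions for Conditions 1.2--1.4}\label{prim}

\begin{lemma}\label{primlem}
Let $V=-\log f$.

\textup{(a)} In Example 1, Conditions 1.2--1.4 hold with $\rho=\sigma^2/\tau^2$.

\textup{(b)} Suppose that $f$ is bounded, and that on some half-line $[x_0,\infty)$ the function $V''$ is continuous, positive and regularly varying with index $b-2$, where $b>1$. If $\lambda_n\to\infty$ and $\sigma_n^2V''(x_n)\to0$, then Conditions 1.2--1.4 hold with $\rho=0$.
\end{lemma}

\paragraph{Proof of Lemma \ref{primlem}}
Given $\lambda_n\to\infty$, Conditions 1.3 and 1.4 imply Condition 1.2 by dominated convergence. Taylor's formula gives
\[
r_n(u)=-\int_0^u(u-y)\{\sigma_n^2V''(x_n+\sigma_ny)-\rho\}\,dy .
\]

In case (a), $\lambda_n\sim\sigma x_n/\tau^2\to\infty$. The term in braces is bounded. For any $\eta>0$, it exceeds $\eta$ in absolute value only on a set of bounded length whose distance from $y=0$ tends to infinity. So $r_n(u)=o(1)u^2$ uniformly on $\mathbb R$. As $\rho>0$, both conditions follow.

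In case (b), Karamata's theorem gives $V'(x)\sim xV''(x)/(b-1)$. So $\sigma_n\lambda_n=\sigma_n^2V'(x_n)=o(x_n)$. The uniform convergence theorem for regularly varying functions then gives Condition 1.4. Convexity gives $r_n(u)\le0$ when $x_n+\sigma_nu\ge x_0$. To the left of $x_0$, the tangent to $\log f$ at $x_n$ is at least
\[
-V(x_0)+\int_{x_0}^{x_n}\{V'(x_n)-V'(y)\}\,dy .
\]
This tends to infinity, while $f$ is bounded. So $r_n\le0$ everywhere for large $n$. $\blacksquare$

\bigskip
Examples 2 and 3 are instances of part (b). The formulas for $\lambda_n$ in all three examples follow from $\lambda_n=\sigma_nV'(x_n)$ and $\log(1/p_n)\sim V(x_n)$.

\section*{References}
\small
\begin{description}\setlength{\itemsep}{0pt}
\item Berk, R. H., and D. H. Jones (1979): ``Goodness-of-fit test statistics that dominate the Kolmogorov statistics,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 47, 47--59.
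\item Dattner, I., A. Goldenshluger, and A. Juditsky (2011): ``On deconvolution of distribution functions,'' \emph{Annals of Statistics}, 39, 2477--2501.
\item Dattner, I., M. Rei{\ss}, and M. Trabs (2016): ``Adaptive quantile estimation in deconvolution with unknown error distribution,'' \emph{Bernoulli}, 22, 143--192.
\item de Haan, L., and A. Ferreira (2006): \emph{Extreme Value Theory: An Introduction}. Springer.
\item Donoho, D., and J. Jin (2004): ``Higher criticism for detecting sparse heterogeneous mixtures,'' \emph{Annals of Statistics}, 32, 962--994.
\item Fan, J. (1991): ``On the optimal rates of convergence for nonparametric deconvolution problems,'' \emph{Annals of Statistics}, 19, 1257--1272.
\item Goldenshluger, A., and A. Tsybakov (2004): ``Estimating the endpoint of a distribution in the presence of additive observation errors,'' \emph{Statistics and Probability Letters}, 68, 39--49.
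\item Hall, P., and S. N. Lahiri (2008): ``Estimation of distributions, moments and quantiles in deconvolution problems,'' \emph{Annals of Statistics}, 36, 2110--2134.
\item Ignatiadis, N., and S. Wager (2022): ``Confidence intervals for nonparametric empirical Bayes analysis,'' \emph{Journal of the American Statistical Association}, 117, 1149--1166.
\item Indritz, J. (1961): ``An inequality for Hermite polynomials,'' \emph{Proceedings of the American Mathematical Society}, 12, 981--983.
\item Ingster, Y. I. (1997): ``Some problems of hypothesis testing leading to infinitely divisible distributions,'' \emph{Mathematical Methods of Statistics}, 6, 47--69.
\item Jochmans, K., and M. Weidner (2024): ``Inference on a distribution from noisy draws,'' \emph{Econometric Theory}, 40, 60--97.
\item Kotlarski, I. (1967): ``On characterizing the gamma and the normal distribution,'' \emph{Pacific Journal of Mathematics}, 20, 69--76.
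\item Ma, Y., Y. Wu, and P. Yang (2024): ``On the best approximation by finite Gaussian mixtures,'' arXiv:2404.08913.
\item Massart, P. (1990): ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Annals of Probability}, 18, 1269--1283.
\item Morozov, V. (2023): ``Inference on extreme quantiles of unobserved individual heterogeneity,'' arXiv:2210.08524.
\item M\"uller, U. K., and Y. Wang (2017): ``Fixed-$k$ asymptotic inference about tail properties,'' \emph{Journal of the American Statistical Association}, 112, 1334--1343.
\item Okounkov, A. (2002): ``Generating functions for intersection numbers on moduli spaces of curves,'' \emph{International Mathematics Research Notices}, 2002, 933--957.
\item Sasaki, Y., and Y. Wang (2022): ``Fixed-$k$ inference for conditional extremal quantiles,'' \emph{Journal of Business and Economic Statistics}, 40, 829--837; arXiv:1909.00294.
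\item Szeg\H{o}, G. (1975): \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Wu, Y., and P. Yang (2020): ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' \emph{Annals of Statistics}, 48, 1981--2007.
\item Yue, W., I. Martinez Hernandez, J. A. Tawn, R. Towe, and Z. Varty (2026): ``Extreme value inference with measurement error: Application to earthquake magnitudes,'' arXiv:2611.27897.
\end{description}

\end{document}
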